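# The Minimax Price of Multiple Robustness in Nonparametric Regression with Missing Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When outcomes are missing at random, augmented inverse probability weighted (AIPW) kernel regression is valid if one of two working models is correct. We determine the worst-case cost of requiring validity when any one of $J$ candidates is correct. A candidate specifies either the selection probability or the outcome regression. Outcomes lie in $[-1,1]$, selection probabilities are at least a known $\varepsilon$, $J\to\infty$ and $\log J=o(n)$. We construct AIPW pseudo-outcomes sequentially so that their accumulated bias is at most $c\log J$ to first order, where $c=\sqrt{1-\varepsilon}/\varepsilon$. This constant is optimal. For the outcome mean, the minimax half-width of a possibly randomized confidence interval with error $\alpha$ in each tail is asymptotic to $z_\alpha(\varepsilon n)^{-1/2}+c\log J/n$. For the regression curve at an interior point, with smoothness $\gamma\le2$, we also find the exact half-width, and a flat-topped kernel attains it. There, multiple robustness is asymptotically free if and only if $\log J=o(n^{\gamma/(2\gamma+1)})$. For integrated squared error and every $\gamma>0$, the minimax rate is $n^{-2\gamma/(2\gamma+1)}+(\log J/n)^{(2\gamma+1)/(\gamma+1)}$.

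**Key Words:** Augmented kernel estimating equations; Defensive forecasting; Double robustness; Minimax constant; Missing at random; Multiple robustness

## 1 INTRODUCTION

Wang, Rotnitzky and Lin (2010) studied the regression of an outcome $Y$ on a covariate $Z$ when $Y$ is missing at random given $Z$ and auxiliary variables $U$. Their AIPW kernel estimator, which builds on Robins et al. (1994), is valid if a model for the selection probability or a model for $E(Y\mid Z,U)$ is correct. The analyst therefore has two chances to be right. With many auxiliaries, two is a small number, since every choice of variables, interactions and link gives another plausible model. We ask how many chances an analyst can have, and what they cost in accuracy.

Robins et al. (2007) raised the question of estimators that are valid under any one of several models, and Robins et al. (2008) gave constructions based on higher order influence functions. Han and Wang (2013) and Chan and Yam (2014) developed calibration estimators of a mean that are valid under any one of a fixed number of models. Kim et al. (2022) used multicalibration to compete with a whole class of propensity scores. Benkeser et al. (2017) and Bonvini et al. (2024) studied inference when one of two nonparametric nuisance estimators may be inconsistent.

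The closest quantitative results concern scalar parameters. An error of order $n^{-1/2}+(\text{complexity})/n$ appears for sparse regression in Cai and Guo (2017). Root-$n$ estimation of treatment effects with a single sparse nuisance model is due to Athey et al. (2018) and Wang and Shah (2024). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtained optimal orders for general learner classes in the partially linear model. This work suggests the order $\log J/n$ for a mean. To our knowledge, it gives neither the constant nor the corresponding result for a curve.

We obtain exact constants for the mean and for the curve at a point, and the exact order for the whole curve. The results hold for bounded outcomes and a known positivity bound, are worst-case over lists of candidates, and cover the range $J\to\infty$, $\log J=o(n)$. The estimator is not told which candidate is correct, or which nuisance function that candidate describes. The other nuisance function need not be smooth or estimable. Selection candidates and outcome candidates turn out to have the same price.

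The construction does not select a model. It chooses each subject's weight and augmentation term so that a mixture of tests, one of which detects bias under each candidate, cannot grow in expectation. The fixed-point step is defensive forecasting (Levin 1976; Vovk et al. 2005; Chernov et al. 2010). Sequentially fitted one-step estimators appear in Luedtke and van der Laan (2016). The new ingredient is a family of tests that converts AIPW bias into log-likelihood at the best possible ratio. The lower bounds combine the soft-covering argument of information theory (Han and Verdú 1993) with the least favorable pairs of Donoho (1994) and Armstrong and Kolesár (2018).

Section 2 describes the model and Section 3 the estimator. Section 4 states the results. All proofs are in the Appendix.

## 2 THE NONPARAMETRIC MODEL WITH MISSING OUTCOMES AND MANY CANDIDATES

We observe $n$ independent copies of $(X,R,RY)$, where $X=(Z,U)$, $R\in\{0,1\}$ and $Y\in[-1,1]$. The covariate $Z$ has a fixed, continuous and positive density $f$ on $[0,1]$. The auxiliary $U$ takes values in any measurable space, and its law given $Z$ is unrestricted. Write

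$$\pi(x)=\Pr(R=1\mid X=x),\quad b(x)=E(Y\mid X=x),\quad \theta(z)=E(Y\mid Z=z),\quad \psi=E(Y).$$

Throughout we assume, for a known $\varepsilon\in(0,1)$, that

$$R\perp Y\mid X,\qquad \pi(X)\ge\varepsilon. \tag{1}$$

We put $c=\sqrt{1-\varepsilon}/\varepsilon$.

A *candidate* is a triple $(A_j,\pi_j,b_j)$, consisting of a measurable set and two measurable functions with values in $[\varepsilon,1]$ and $[-1,1]$. It asserts that $\pi=\pi_j$ on $A_j$ and that $b=b_j$ off $A_j$. Its discrepancy is

$$e_j(x)=|\pi(x)-\pi_j(x)|\,1(x\in A_j)+|b(x)-b_j(x)|\,1(x\notin A_j),$$

and it is *correct* if $e_j(X)=0$ almost surely.

Taking $A_j$ to be the whole space gives a *selection candidate*, and taking it empty gives an *outcome candidate*. Other sets let the analyst rely on a selection model for some subjects and an outcome model for the rest. Models with unknown parameters are treated in Section 4.4.

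For a list $\mathcal L$ of candidates, $\mathcal P(\mathcal L)$ denotes the set of laws as above under which at least one candidate is correct.

## 3 THE SEQUENTIAL AIPW KERNEL ESTIMATING EQUATIONS

For $q=(p,\delta)\in[\varepsilon,1]\times[-1,1]$, the AIPW pseudo-outcome and its conditional bias are

$$D(q)=\delta+\frac Rp(Y-\delta),\qquad B(x,q)=E\{D(q)\mid X=x\}-b(x)=\Big\{\frac{\pi(x)}p-1\Big\}\{b(x)-\delta\}.$$

Let $E_q$ denote expectation when $R$ is Bernoulli($p$) and $Y$ is an independent variable in $\{-1,1\}$ with mean $\delta$. Let $\Lambda_p(\lambda)=\log(1-p+pe^\lambda)-\lambda p$.

**Scores.** For candidate $j$, a point $x$ and $|t|\le1/c$, we define a *bias score* $S_j^t$ and a *learning score* $S_j^\circ$.

If $x\in A_j$, put

$$v=(1-\varepsilon)\max\{\pi_j(x),p\},\qquad \lambda=\frac{\pi_j(x)-p}v,\qquad \beta=t\Big\{\frac1p-\frac1{\pi_j(x)}\Big\},$$

and set

$$S_j^\circ=\lambda(R-p)-v\lambda^2/2,\qquad S_j^t=S_j^\circ+R\{\beta(Y-\delta)-\beta^2/2\}. \tag{2}$$

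If $x\notin A_j$, put

$$d=b_j(x)-\delta,\qquad \lambda_0=td/p-d^2/2,\qquad \lambda=\max(\lambda_0,\ \operatorname{logit}\varepsilon-\operatorname{logit}p),$$

with $\operatorname{logit}1=\infty$, and set

$$S_j^\circ=R\{d(Y-\delta)-d^2/2\},\qquad S_j^t=S_j^\circ+\lambda(R-p)-\Lambda_p(\lambda). \tag{3}$$

Let $\Delta_j(x,q)$ equal $|\pi_j(x)-p|$ in the first case and $|b_j(x)-\delta|$ in the second. Finally, for $0\le u\le1$, define the *variance score*

$$S_{\rm var}^u=u\{D(q)^2+R(1-Y^2)/p^2-1/\varepsilon\}-2u^2/\varepsilon^4. \tag{4}$$

Below, $C$ denotes a constant that may change from line to line. Except in Appendix A.5, it depends only on $\varepsilon$.

**LEMMA 1** *Each score $S$ in (2)–(4) is affine in $(R,RY)$, continuous in $q$ and bounded by $C$, and satisfies $E_qe^S\le1$. Moreover, under (1),*

$$|S_j^t|+|S_j^\circ|\le C\Delta_j,\qquad |B|\le C(\Delta_j+e_j),$$

$$E(S_j^t\mid X=x)\ge tB-Ce_j,\qquad E(S_j^\circ\mid X=x)\ge\varepsilon\Delta_j^2/2-Ce_j.$$

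Thus $e^{S_j^t}$ is a valid test of the forecast $q$. If candidate $j$ is correct, the expected logarithm of this test is at least $t$ times the bias, whatever the unspecified nuisance function may be.

**The recursion.** The inputs are:

- a finite or countable list of candidates, with weights $w_j>0$ and $\sum_jw_j\le1$;
- a set of subjects, relabeled $1,\dots,m$ in their original order;
- a nonempty finite set $G=-G$ of nonzero vectors in $[-1,1]^m$.

The last two inputs may depend on $Z_1,\dots,Z_n$. We write $|g|$ for the Euclidean norm and use the following tests.

| Test $k$ | Initial weight $\nu_k$ | Score $S_{ki}(q)$ at subject $i$, with $x=X_i$ |
|---|---|---|
| a pair $(j,g)$, $g\in G$ | $w_j/(3\,\mathrm{card}\,G)$ | $S_j^t$ with $t=g_i/c$ |
| a candidate $j$ | $w_j/3$ | $S_j^\circ$ |
| a vector $g\in G$ | $1/(3\,\mathrm{card}\,G)$ | $S^u_{\rm var}$ with $u=g_i^2/\lvert g\rvert$ |

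Start from $W_{k0}=\nu_k$. At step $i$, before using $(R_i,R_iY_i)$, let $q_i=(p_i,\delta_i)$ be the lexicographically first minimizer of

$$q\mapsto\max_{q'}\sum_kW_{k,i-1}\,E_{q'}\exp\{S_{ki}(q)\}. \tag{5}$$

This is a two-dimensional problem, and the maximum is attained at one of the four corners of $[\varepsilon,1]\times[-1,1]$. Then use subject $i$'s data to compute

$$W_{ki}=W_{k,i-1}\exp\{S_{ki}(q_i)\},\qquad D_i=D(q_i).$$

We write $B_i=B(X_i,q_i)$.

**The kernel estimator.** For a point $z_0$, a kernel $K$ and a bandwidth $h$, let $\hat\theta(z_0)$ be the intercept $\alpha_0$ that solves

$$\sum_iK\Big(\frac{Z_i-z_0}h\Big)\binom1{Z_i-z_0}\{D_i-\alpha_0-\alpha_1(Z_i-z_0)\}=0. \tag{6}$$

Then $\hat\theta(z_0)=\sum_i\kappa_iD_i$, where the local linear weights $\kappa_i$ depend only on the $Z_i$. We run the recursion on the subjects with $\kappa_i\ne0$, using $G=\{\pm\kappa/\max_i|\kappa_i|\}$. If (6) is singular, we set $\kappa=0$.

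The estimator $\hat\psi$ of the mean is defined in the same way with $\kappa_i=1/n$.

## 4 FINITE SAMPLE AND ASYMPTOTIC PROPERTIES

### 4.1 Properties of the proposed estimator

Let $\|\cdot\|$ be the $L_2$ norm conditional on $X_1,\dots,X_n$. Put

$$\ell_j=\log(1/w_j),\qquad \Gamma=\log(3\,\mathrm{card}\,G),\qquad \mathcal E_j=\sum_{i\le m}e_j(X_i).$$

**THEOREM 1** *Under (1), the following hold for every candidate $j$.*

*(I) The accumulated bias $T=\max_{g\in G}\sum_ig_iB_i$ satisfies*

$$\|(T-c\ell_j)_+\|\le C\{(\ell_j\Gamma)^{1/2}+\Gamma+\mathcal E_j\}.$$

*(II) $\big\|\sum_i\Delta_j(X_i,q_i)^2\big\|\le C(\ell_j+1+\mathcal E_j)$.*

*(III) For each $g\in G$, $\big\|(\sum_ig_i^2D_i^2-|g|^2/\varepsilon)_+\big\|\le C\Gamma|g|$.*

Suppose that there are $J$ equally weighted candidates and that one is correct. By (I), the nuisance functions contribute a bias of at most

$$\max_i|\kappa_i|\,\{c\log J+O_p(1+\sqrt{\log J})\}$$

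to $\hat\theta(z_0)$. The candidate needs to be correct only within the kernel window.

It is not necessary to fix $J$ in advance. With $w_j\propto1/\{j\log^2(j+1)\}$ we have $\ell_j\sim\log j$, so one pays for the position of the first correct candidate in an infinite list.

The estimator also retains the efficiency property of Wang et al. (2010). Let $\hat\theta_{\rm opt}(z_0)$ solve (6) with the true values $(\pi(X_i),b(X_i))$ in place of $q_i$. This is their optimal AIPW estimator for the identity link and a constant working variance.

**COROLLARY 1** *Suppose that a list of $J\ge2$ equally weighted candidates contains a correct selection candidate and a correct outcome candidate. If $\max_i|\kappa_i|=O_p\{(nh)^{-1}\}$ and $\log J=o\{(nh)^{1/2}\}$, then $\hat\theta(z_0)-\hat\theta_{\rm opt}(z_0)=o_p\{(nh)^{-1/2}\}$.*

### 4.2 The exact price of multiple robustness

From now on we assume

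$$J=J_n\to\infty,\qquad \log J=o(n). \tag{7}$$

Fix $\alpha\in(0,1/2)$, and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law. For a parameter $\vartheta$ and a model $\mathcal P$, the *minimax margin* $M_n(\vartheta,\mathcal P)$ is the infimum of the numbers $M$ for which some estimator, possibly randomized, satisfies

$$P(\hat\vartheta-\vartheta>M)\le\alpha\quad\text{and}\quad P(\hat\vartheta-\vartheta<-M)\le\alpha\qquad\text{for all }P\in\mathcal P.$$

It is the half-width of the shortest fixed-width confidence interval with error at most $\alpha$ in each tail. The notation $\sup_{\mathcal L}$ means the supremum over all spaces for $U$ and all lists of at most $J$ candidates.

**THEOREM 2** *Under (1) and (7),*

$$\sup_{\mathcal L}M_n\{\psi,\mathcal P(\mathcal L)\}=\{1+o(1)\}\Big\{\frac{z_\alpha}{\sqrt{\varepsilon n}}+\frac{\sqrt{1-\varepsilon}}{\varepsilon}\,\frac{\log J}n\Big\}. \tag{8}$$

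*The same holds if the lists may contain only selection candidates, or only outcome candidates.*

For the curve, fix $z_0\in(0,1)$, $0<\gamma\le2$ and $L>0$, and write $f_0=f(z_0)$. Let $\mathcal T$ be the set of laws for which

$$|\theta(z)-\theta(z_0)-\dot\theta\,(z-z_0)|\le L|z-z_0|^\gamma\qquad(0\le z\le1)$$

for some number $\dot\theta$, with $\dot\theta=0$ if $\gamma\le1$. For $\gamma=2$ this is the smoothness condition of J. Fan (1993).

For $a>\tau>0$, cut the function $(a-L|y|^\gamma)_+$ at height $\tau$:

$$\chi_1(y)=\min\{\tau,(a-L|y|^\gamma)_+\},\qquad \chi_2(y)=(a-\tau-L|y|^\gamma)_+.$$

Define $(a_n,\tau_n)$ by

$$\varepsilon nf_0\int\chi_1^2=z_\alpha^2,\qquad nf_0\int\chi_2=c\log J. \tag{9}$$

The second equation determines $a-\tau$. Given that value, the left side of the first equation increases continuously from $0$ to $\infty$ with $\tau$. The solution therefore exists and is unique.

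**THEOREM 3** *Under (1) and (7), for $0<\gamma\le2$,*

$$\sup_{\mathcal L}M_n\{\theta(z_0),\mathcal P(\mathcal L)\cap\mathcal T\}=\{1+o(1)\}\,a_n.$$

*The same holds for lists containing only one type of candidate. The bound is attained by (6), with equal weights $w_j$, the randomization (10) below, and*

$$h=(a_n/L)^{1/\gamma},\qquad K(y)=\min\{1,(a_n/\tau_n)(1-|y|^\gamma)_+\}.$$

The randomization raises the variance to its worst-case value. Write $\hat\vartheta=\sum_i\kappa_iD_i$ for either $\hat\psi$ or $\hat\theta(z_0)$, and let $\xi$ be an independent standard normal variable. The estimator that attains Theorems 2 and 3 is

$$\tilde\vartheta=\hat\vartheta+\xi\,\Big[\sum_i\kappa_i^2\{1/\varepsilon-(D_i-\hat\vartheta)^2\}\Big]_+^{1/2}. \tag{10}$$

The two equations in (9) correspond to two ways of hiding a change in $\theta$. Sampling noise hides $\chi_1$, subject to a budget in $L_2$. Uncertainty about the correct candidate hides $\chi_2$, subject to a budget in $L_1$. For $\gamma=2$ the optimal kernel is an Epanechnikov kernel with its top cut off. It approaches the uniform kernel when the second budget dominates.

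Each budget alone gives an explicit value:

$$a_{1n}=\Big\{\frac{(\gamma+1)(2\gamma+1)}{4\gamma^2}\frac{L^{1/\gamma}z_\alpha^2}{\varepsilon nf_0}\Big\}^{\gamma/(2\gamma+1)},\qquad a_{2n}=\Big\{\frac{\gamma+1}{2\gamma}\frac{L^{1/\gamma}c\log J}{nf_0}\Big\}^{\gamma/(\gamma+1)}.$$

To first order, $a_{1n}$ is the worst-case minimax margin when $\pi$ is known.

**COROLLARY 2** *In Theorem 3, $\max(a_{1n},a_{2n})\le a_n\le a_{1n}+a_{2n}$. Furthermore, $a_n/a_{1n}\to1$ if and only if $\log J=o(n^{\gamma/(2\gamma+1)})$.*

For $\gamma=2$, an analyst can thus have $\exp\{o(n^{2/5})\}$ chances with no first-order loss in minimax accuracy. In the worst case over lists, no larger number is free.

### 4.3 Estimation of the whole curve

For $\gamma>0$, put $k=\lceil\gamma\rceil-1$. Let $\Sigma(\gamma,L)$ be the set of functions $\theta:[0,1]\to[-1,1]$ with $|\theta^{(k)}(z)-\theta^{(k)}(z')|\le L|z-z'|^{\gamma-k}$.

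**THEOREM 4** *Under (1) and (7), for every $\gamma>0$,*

$$\sup_{\mathcal L}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(\mathcal L):\ \theta\in\Sigma(\gamma,L)}E\int_0^1(\hat\theta-\theta)^2\ \asymp\ n^{-2\gamma/(2\gamma+1)}+\Big(\frac{\log J}n\Big)^{(2\gamma+1)/(\gamma+1)}.$$

*The implied constants depend only on $\varepsilon,\gamma,L$ and $f$. The rate is attained by least squares regression of the sequential pseudo-outcomes over a finite net of $\Sigma(\gamma,L)$.*

The complete-data rate is therefore retained exactly when $\log J=O\big(n^{1/2+1/\{2(2\gamma+1)^2\}}\big)$. For $\gamma=2$ the exponent is $13/25$, compared with $1/2$ for the mean and $2/5$ for a single point.

### 4.4 Working models with unknown parameters

The proofs of the upper bounds use only that some candidate has $\mathcal E_j\le1$. Suppose that each of $J$ working models is a family of candidates with a common set $A_j$, indexed by $[-1,1]^{d_0}$. Suppose that the functions are Lipschitz in the parameter for the maximum norm, uniformly in $x$, with constant at most $n$.

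A grid of mesh $n^{-2}$ has at most $(3n^2)^{d_0}$ points. If the model is correct, one grid point has $\mathcal E_j\le1$. Hence the upper bounds in Theorems 2–4 hold with $\log J$ replaced by $\log J+d_0\log(3n^2)$, provided that this is $o(n)$.

For fixed $d_0$, the replacement does not change the first-order bounds. This is immediate for Theorems 2 and 4. For Theorem 3, $a_n=\tau_n+a_{2n}$, and $\tau_n$ decreases as $a_{2n}$ grows. By concavity, $a_{2n}$ grows by at most $O\{(\log n/n)^{\gamma/(\gamma+1)}\}=o(a_{1n})$.

As an example, let $U$ consist of $J$ binary variables, and suppose only that $\pi$ depends on a single, unknown one of them. This is a union of $J$ two-parameter models. It contains the laws used in the lower bound of Theorem 2, so its minimax margin for $\psi$ is given by the right side of (8).

## 5 DISCUSSION

In the worst case, doubling the number of candidates adds $c\log2$ to the accumulated bias of the pseudo-outcomes, to first order. Theorems 2 and 3 show that no estimator, of AIPW form or otherwise, can pay less. The constant comes from an inequality between the AIPW remainder and Kullback–Leibler divergence, given in (A.1) and (A.2). That inequality does not refer to which nuisance function has been specified, and this explains why the two types of candidate cost the same.

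Several limits should be stated. A particular list with additional structure may cost less than the worst case. The optimal tuning uses $\varepsilon$, $\gamma$, $L$ and $f(z_0)$. When only one candidate is correct, we prove a normal limit only for the stochastic term of the randomized estimator (10). Theorem 4 gives the order and not the constant. Finally, each evaluation of (5) takes time proportional to the number of tests, so very long lists will need further computational ideas. We have not studied numerical performance.

## Appendix

### A.1 Proof of Lemma 1

**Two inequalities.** Let $p,\rho\in[\varepsilon,1]$ and $v=(1-\varepsilon)\max(\rho,p)$. For $y$ between $p$ and $\rho$ we have $y(1-y)\le v$. The Bernoulli Kullback–Leibler divergence therefore satisfies

$$\mathrm{kl}(\rho,p)=\int_p^\rho\frac{\rho-y}{y(1-y)}\,dy\ge\frac{(\rho-p)^2}{2v}. \tag{A.1}$$

Also, $\rho p^2/v=p\min(\rho,p)/(1-\varepsilon)\ge c^{-2}$. By the inequality between arithmetic and geometric means, for $|t|\le1/c$ and every real $d$,

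$$td\,(\rho/p-1)\le\frac{(\rho-p)^2}{2v}+\frac{\rho d^2}2. \tag{A.2}$$

We also use Hoeffding's lemma, which gives $E_q\exp\{\beta(Y-\delta)-\beta^2/2\}\le1$ for every real $\beta$.

**The scores (2).** Take $\rho=\pi_j(x)$. If $p=1$, then $\Lambda_p=0$. Otherwise $|\operatorname{logit}\rho-\operatorname{logit}p|\ge|\rho-p|/v=|\lambda|$. For $y$ between $0$ and $\lambda$, the tilted probability $p_y=pe^y/(1-p+pe^y)$ thus lies between $p$ and $\rho$, and $\Lambda_p''(y)=p_y(1-p_y)\le v$. In either case $\Lambda_p(\lambda)\le v\lambda^2/2$. Together with Hoeffding's lemma given $R$, this proves $E_qe^S\le1$ for both scores.

If $\pi(x)=\rho$, the conditional means are

$$E(S_j^\circ\mid x)=\frac{(\rho-p)^2}{2v}\ge\frac{\Delta_j^2}2,\qquad E(S_j^t\mid x)=tB+\frac{(\rho-p)^2}2\Big(\frac1v-\frac{t^2}{\rho p^2}\Big)\ge tB.$$

**The scores (3).** Hoeffding's lemma and the definition of $\Lambda_p$ give $E_qe^S\le1$. Suppose that $b(x)=b_j(x)$, and write $\pi=\pi(x)$. Then $E(S_j^\circ\mid x)=\pi d^2/2\ge\varepsilon\Delta_j^2/2$, and

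$$E(S_j^t\mid x)-tB=pd^2/2+(\lambda-\lambda_0)(\pi-p)-\Lambda_p(\lambda).$$

Now take $\rho=p_\lambda$, which lies in $[\varepsilon,1]$ by the definition of $\lambda$. Either $\lambda=\lambda_0$, or $\lambda>\lambda_0$ and $\rho=\varepsilon\le\pi$. In both cases, replacing $\pi$ by $\rho$ does not increase the right side. Since $\mathrm{kl}(\rho,p)=\lambda(\rho-p)-\Lambda_p(\lambda)$, we obtain

$$E(S_j^t\mid x)-tB\ge\mathrm{kl}(\rho,p)+\rho d^2/2-td\,(\rho/p-1).$$

The right side is nonnegative by (A.1) and (A.2).

**The remaining properties of (2) and (3).** In (2), $|\lambda|+|\beta|\le C\Delta_j$. In (3), $\operatorname{logit}\varepsilon-\operatorname{logit}p\le0$, so $|\lambda|\le|\lambda_0|\le C\Delta_j$. These facts give the bounds on the scores. Continuity at $p=1$ holds in (3) because $\lambda=\lambda_0$ near $p=1$, and it is clear elsewhere. The bound on $|B|$ follows from its product form.

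The conditional mean of a score is affine in $(\pi(x),\pi(x)b(x))$, with bounded coefficients. Both this mean and $B$ are therefore Lipschitz in $(\pi(x),b(x))$. This gives the terms $Ce_j$ when the candidate is not exact.

**The score (4).** The function $D(q)^2+R(1-Y^2)/p^2$ is affine in $(R,RY)$, because the terms in $Y^2$ cancel. Under $E_q$ it takes values in $[0,4/\varepsilon^2]$ and has mean $\delta^2+(1-\delta^2)/p\le1/\varepsilon$. Hoeffding's lemma gives $E_qe^S\le1$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

All expectations in this section are conditional on $X_1,\dots,X_n$. Put $W_i=\sum_kW_{ki}$, so that $W_0\le1$.

**The process $W_i$ is a supermartingale.** In the coordinates $(p,p\delta)$, the forecasts form a compact convex set. Let $F(q',q)$ be the sum in (5). It is affine in $q'$. It is jointly continuous, because the scores are continuous and uniformly bounded. In particular, the lexicographically first minimizer is measurable.

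The inequality of K. Fan (1972) states that, on a compact convex set, a continuous function $F$ that is concave in its first argument satisfies

$$\min_q\max_{q'}F(q',q)\le\max_qF(q,q).$$

Lemma 1 gives $F(q,q)\le W_{i-1}$ for all $q$. Hence $F(q',q_i)\le W_{i-1}$ for all $q'$.

Each $e^S$ is convex in $Y$. Its true conditional expectation is therefore at most its expectation under $E_{q'}$, where $q'=(\pi(X_i),b(X_i))$. Thus $W_i$ is a supermartingale.

Put $N=(\log W_m)_+$. Markov's inequality gives $\Pr(N>y)\le e^{-y}$, so $\|N\|\le\sqrt2$. For every test $k$,

$$\sum_iS_{ki}(q_i)\le\log(1/\nu_k)+N. \tag{A.3}$$

**Part (II).** Put $V=\sum_i\Delta_j(X_i,q_i)^2$. Its summands are predictable and bounded. Let $M^\circ$ be the sum of candidate $j$'s learning scores, each centered at its conditional mean. Lemma 1 gives $\|M^\circ\|^2\le C\,EV\le C\|V\|$. Lemma 1 and (A.3) give

$$\varepsilon V/2\le\ell_j+\log3+N+|M^\circ|+C\mathcal E_j.$$

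Hence $\|V\|\le C(\ell_j+1+\mathcal E_j)+C\|V\|^{1/2}$, which implies (II).

**Part (I).** Let $M_g$ be the centered sum of the scores of test $(j,g)$. By Lemma 1 and (A.3),

$$c^{-1}\sum_ig_iB_i\le\ell_j+\Gamma+N-M_g+C\mathcal E_j. \tag{A.4}$$

The increments of $M_g$ are bounded by $C\Delta_j(X_i,q_i)$. By Hoeffding's lemma, for any $y>0$ the variable

$$W'=(\mathrm{card}\,G)^{-1}\sum_{g\in G}\exp(-yM_g-Cy^2V)$$

has mean at most one. It follows that $\|(\log W')_+\|\le\sqrt2$ and that

$$\max_g(-M_g)\le\{\Gamma+(\log W')_+\}/y+CyV.$$

Take $y=\{\Gamma/(\ell_j+\Gamma)\}^{1/2}\le1$. By (II) and $\Gamma\ge1$, the right side has norm at most $C\{(\ell_j\Gamma)^{1/2}+\Gamma+\mathcal E_j\}$. Substitution in (A.4) proves (I).

**Part (III).** Apply (A.3) to the variance test for $g$. Since $R(1-Y^2)\ge0$ and $\sum_ig_i^4\le|g|^2$,

$$\sum_ig_i^2D_i^2\le|g|^2/\varepsilon+|g|(\Gamma+N+2\varepsilon^{-4}).$$

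This proves (III). ∎

**Corollary 1.** Let $D_i^*$ be the pseudo-outcome computed with the true nuisance values. The variables $D_i-D_i^*-B_i$ are martingale differences. They are bounded by $C\{|p_i-\pi(X_i)|+|\delta_i-b(X_i)|\}$. Apply (II) to both correct candidates and (I) to either one. This gives

$$\Big\|\sum_i\kappa_i(D_i-D_i^*)\Big\|\le\max_i|\kappa_i|\,\{c\log J+C(1+\sqrt{\log J})\},$$

and the corollary follows. ∎

### A.3 Proofs of Corollary 2 and of the upper bounds in Theorems 2 and 3

**Corollary 2.** Direct integration gives

$$\int(a-L|y|^\gamma)_+\,dy=\frac{2\gamma\,a^{1+1/\gamma}}{(\gamma+1)L^{1/\gamma}},\qquad \int(a-L|y|^\gamma)_+^2\,dy=\frac{4\gamma^2a^{2+1/\gamma}}{(\gamma+1)(2\gamma+1)L^{1/\gamma}}.$$

Thus $a_n-\tau_n=a_{2n}$. The inequalities $(\tau_n-L|y|^\gamma)_+\le\chi_1(y)\le(a_n-L|y|^\gamma)_+$ give $\tau_n\le a_{1n}\le a_n$. This proves the stated bounds, and shows that $a_{2n}=o(a_{1n})$ implies $a_n\sim a_{1n}$.

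Conversely,

$$\Big(\frac{a_{1n}}{a_n}\Big)^{2+1/\gamma}=\frac{\int\min\{\tau_n/a_n,(1-|y|^\gamma)_+\}^2\,dy}{\int(1-|y|^\gamma)_+^2\,dy}.$$

This ratio tends to one only if $\tau_n/a_n\to1$. So $a_n\sim a_{1n}$ implies $a_{2n}=o(a_{1n})$. The last condition is equivalent to $\log J=o(n^{\gamma/(2\gamma+1)})$. ∎

**Upper bounds.** It suffices to consider an arbitrary sequence of lists and laws in the model. We take $w_j=1/J$ and assume only that some candidate has $\mathcal E_j\le1$. We treat the two theorems together, with the following notation.

- For the mean, $\vartheta=\mu_i=\psi$ and $n_*=n$, and $a$ denotes the expression in the second pair of braces in (8).
- For the curve, $\vartheta=\theta(z_0)$, $\mu_i=\theta(Z_i)$, $n_*=nh$ and $a=a_n$.

In both cases $a\to0$. Also $\log J=o(n_*)$; for the curve this follows from $c\log J=nf_0\int\chi_2\le2nf_0ha$. In particular, $n_*\to\infty$.

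Put $\zeta_i=D_i-B_i-\mu_i$. These variables are bounded. They are martingale differences for the filtration generated by the successive records $(X_i,R_i,R_iY_i)$. For the curve, we include all the $Z_i$ in the initial $\sigma$-field. Outside the event that (6) is singular,

$$\hat\vartheta-\vartheta=\sum_i\kappa_i\zeta_i+\sum_i\kappa_iB_i+\sum_i\kappa_i(\mu_i-\vartheta). \tag{A.5}$$

*Step 1: the weights and the bias.* We find a deterministic $\sigma$, with $z_\alpha\sigma\le a$, such that $|\kappa|/\sqrt\varepsilon=\{1+o_p(1)\}\sigma$ and

$$\Big|\sum_i\kappa_iB_i\Big|+\Big|\sum_i\kappa_i(\mu_i-\vartheta)\Big|\le a-z_\alpha\sigma+o_p(a). \tag{A.6}$$

For the mean, this is Theorem 1(I) with $\sigma=(\varepsilon n)^{-1/2}$.

For the curve, the kernel is symmetric and satisfies $(1-|y|^\gamma)_+\le K(y)\le1(|y|\le1)$ for every $n$. By Chebyshev's inequality and the continuity of $f$, the empirical kernel moments divided by $nhf_0$ differ from the corresponding integrals by $o_p(1)$. The integral $\int yK(y)\,dy$ vanishes. Hence (6) is nonsingular with probability tending to one. With $I=\int\chi_1$, we have uniformly in $i$

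$$\kappa_i=\{1+o_p(1)\}\frac{\chi_1(Z_i-z_0)}{nf_0I}.$$

We may therefore take $\sigma^2=\int\chi_1^2/(\varepsilon nf_0I^2)$. By (9), $z_\alpha\sigma=\int\chi_1^2/I$.

By Theorem 1(I) and (9), the first term of (A.6) is at most

$$\{1+o_p(1)\}\frac{\tau_n\,c\log J}{nf_0I}=\{1+o_p(1)\}\frac{\tau_n\int\chi_2}I.$$

Local linear weights reproduce linear functions. The second term is therefore at most $1+o_p(1)$ times

$$\frac1I\int\chi_1(y)L|y|^\gamma dy=\frac1I\int\chi_1(a-\chi_1-\chi_2)=a-\frac{\int\chi_1^2}I-\frac{\tau_n\int\chi_2}I.$$

Adding the two bounds gives (A.6). The last display is nonnegative, which gives $z_\alpha\sigma\le a$. It also follows from (A.5) that $\hat\vartheta-\vartheta=o_p(1)$.

*Step 2: the stochastic term.* Put $\omega_i=\kappa_i/|\kappa|$, with $\omega=0$ in the singular case. Then $\max_i|\omega_i|=O_p(n_*^{-1/2})$. By Lemma 1 and Theorem 1(II),

$$\sum_i\omega_i^2|B_i|\le\max_i|\omega_i|\Big(\sum_iB_i^2\Big)^{1/2}=O_p\{(\log J/n_*)^{1/2}\}=o_p(1).$$

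Moreover, $\mu_i-\vartheta\to0$ uniformly over the processed subjects. For the curve this holds because $h\to0$ and because $|\theta|\le1$ bounds $\dot\theta$ uniformly over $\mathcal T$.

Put $Q=\sum_i\omega_i^2(D_i-\hat\vartheta)^2$. The preceding facts give $Q=\sum_i\omega_i^2\zeta_i^2+o_p(1)$. The martingale $\sum_i\omega_i^2\zeta_i$ has variance at most $C\max_i\omega_i^2$ given the weights, so also

$$\sum_i\omega_i^2D_i^2=\sum_i\omega_i^2\zeta_i^2+\vartheta^2+o_p(1).$$

Theorem 1(III) now gives $Q\le1/\varepsilon+o_p(1)$. Consequently,

$$\sum_i\omega_i^2\zeta_i^2+(1/\varepsilon-Q)_+\to1/\varepsilon\quad\text{in probability}.$$

Write $\xi=n^{-1/2}\sum_{l\le n}\xi_l$, with independent standard normal $\xi_l$. Append the terms $\{(1/\varepsilon-Q)_+/n\}^{1/2}\xi_l$ to the terms $\omega_i\zeta_i$. The result is a martingale difference array. Its largest term is bounded in $L_2$ and tends to zero in probability, and its sum of squares tends to $1/\varepsilon$ in probability. These are the conditions of the central limit theorem of McLeish (1974, Theorem 2.3), so the sum converges in law to $N(0,1/\varepsilon)$.

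*Step 3: conclusion.* By (A.5), (A.6) and Step 2, $\tilde\vartheta-\vartheta$ equals $\sigma$ times an asymptotically standard normal variable, plus a term of absolute value at most $a-z_\alpha\sigma+o_p(a)$. Fix $\eta>0$. Since $a\ge z_\alpha\sigma$, for either sign,

$$\limsup\Pr\{\pm(\tilde\vartheta-\vartheta)>(1+\eta)a\}\le\Phi\{-(1+\eta/2)z_\alpha\}<\alpha,$$

where $\Phi$ is the standard normal distribution function. The sequence of lists and laws was arbitrary. Hence the supremum of the minimax margins is at most $(1+\eta)a$ for all large $n$. ∎

### A.4 Proofs of the lower bounds in Theorems 2 and 3

**The construction.** Let $U$ be uniform on $\{-1,1\}^J$ and independent of $Z$, let $Y\in\{-1,1\}$, and put $J'=\lfloor J/2\rfloor$. Let $\varphi_1,\varphi_2\ge0$ be functions of $z$ that depend on $n$ and tend uniformly to zero. Define

$$r=(\varphi_2/\sqrt{1-\varepsilon})^{1/2},\qquad s=\sqrt{1-\varepsilon}\;r,\qquad \pi_0=\varepsilon/(1-s),$$

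so that $rs=\varphi_2$. For $1\le j\le J'$, let $P_j^\pm$ be the law of one observed record when

$$\pi=\pi_0(Z)\{1+s(Z)U_j\},\qquad b=\pm\{\varphi_1(Z)+\varphi_2(Z)-r(Z)U_j\}.$$

For large $n$ these laws are well defined and satisfy (1). Under them $\theta=\pm(\varphi_1+\varphi_2)$. They all belong to the model of one list of $J'$ selection candidates. They also all belong to the model of one list of $2J'\le J$ outcome candidates.

Let $P_0^\pm$ have the same law of $X$, with $\pi=\pi_0(Z)$ and $b=\pm\varphi_1(Z)$.

**LEMMA 2** *Suppose that $J\to\infty$ and $nE\varphi_2(Z)\le\{1-\eta+o(1)\}\,c\log J$ for some $\eta\in(0,1)$. Then, for each sign, the total variation distance between $J'^{-1}\sum_{j=1}^{J'}(P_j^\pm)^n$ and $(P_0^\pm)^n$ tends to zero.*

*Proof.* By symmetry we may take the positive sign and omit it. The conditional law of $(R,RY)$ given $X$ is affine in $(\pi,\pi b)$. Under $P_j$, the average of this pair over $U_j$ is $(\pi_0,\pi_0\varphi_1)$. Therefore $dP_j/dP_0=1+U_jH(Z,R,RY)$, where

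$$H=-(1-R)\frac{\pi_0s}{1-\pi_0}+R\,\frac{s\{1+Y(\varphi_1+\varphi_2)\}-rY}{1+Y\varphi_1}.$$

The function $H$ tends uniformly to zero. Uniformly in $Z$,

$$E_0(H^2\mid Z)=\{1+o(1)\}\Big\{\frac{\varepsilon^2s^2}{1-\varepsilon}+\varepsilon(s^2+r^2)\Big\}=\{2+o(1)\}\varepsilon r^2=\{2+o(1)\}\frac{\varphi_2}c.$$

Let $L_j$ be the likelihood ratio of $P_j^n$ to $P_0^n$. Under $P_j^n$, the variable $\log L_j$ has mean

$$nE_0\{(1+U_jH)\log(1+U_jH)\}=\{1/2+o(1)\}\,nE_0H^2\le\{1-\eta+o(1)\}\log J,$$

and variance $O(nE_0H^2)=O(\log J)$. With $y=J^{1-\eta/2}$, Chebyshev's inequality gives $P_1^n(L_1>y)\to0$.

Under $P_0^n$, condition on $(Z_i,R_i,R_iY_i)_{i\le n}$. The $L_j$ are then independent and identically distributed, with mean one. Split each $L_j$ according to whether $L_j\le y$. Apply a conditional variance bound to the first parts, using $E_0\{L_1^21(L_1\le y)\}\le y$, and the triangle inequality to the second parts. This gives

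$$E_0\Big|\frac1{J'}\sum_jL_j-1\Big|\le(y/J')^{1/2}+2P_1^n(L_1>y)\to0.\qquad∎$$

**Completion of the proofs.** Fix $\eta\in(0,1)$. For Theorem 2, take the constant functions

$$\varphi_1=(1-\eta)z_\alpha(\varepsilon n)^{-1/2},\qquad \varphi_2=(1-\eta)\,c\log J/n.$$

For Theorem 3, take $\varphi_l(z)=(1-\eta)\chi_l(z-z_0)$ for $l=1,2$. Then $\theta(z)=\pm(1-\eta)(a_n-L|z-z_0|^\gamma)_+$, so the laws $P_j^\pm$, $j\ge1$, belong to $\mathcal T$.

In both cases the target under $P_j^\pm$ equals $\pm(1-\eta)a$, with $a$ as in Appendix A.3. The condition of Lemma 2 holds, and $\varepsilon nE\varphi_1^2\to z_*^2$, where $z_*=(1-\eta)z_\alpha$. For the curve, these two facts follow from (9) and the continuity of $f$.

The log-likelihood ratio of $(P_0^+)^n$ to $(P_0^-)^n$ is $2\sum_iR_iY_i\operatorname{artanh}\varphi_1(Z_i)$. Its summands are uniformly small. By Lindeberg's theorem, it converges in law to $N(\pm2z_*^2,4z_*^2)$ under $(P_0^\pm)^n$. The smallest possible sum of the two error probabilities in testing these laws therefore tends to $2\Phi(-z_*)>2\alpha$. By Lemma 2, the same holds for testing between the two mixtures.

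Suppose that an estimator had margin less than $(1-\eta)a$. Its sign would be a test with error at most $\alpha$ under every $(P_j^\pm)^n$, and hence under each mixture. This is impossible for large $n$. Letting $\eta\to0$ completes both proofs. ∎

With $\varphi_2=0$ and $\varphi_1(z)=(1-\eta)(a_{1n}-L|z-z_0|^\gamma)_+$, the same argument gives the lower bound $\{1+o(1)\}a_{1n}$ when $\pi\equiv\varepsilon$ is known. Theorem 3 with slowly growing $J$ gives the matching upper bound for any known $\pi$. This justifies the description of $a_{1n}$ in Section 4.2.

### A.5 Proof of Theorem 4

In this section, constants may depend on $\varepsilon,\gamma,L$ and $f$. The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote norms of functions on $[0,1]$.

**Upper bound.** Put $r_n=n^{-\gamma/(2\gamma+1)}$. The class $\Sigma(\gamma,L)$ contains an $r_n$-net $\Theta$ for the supremum norm with $\log\mathrm{card}\,\Theta\le Cr_n^{-1/\gamma}=Cnr_n^2$ (Kolmogorov and Tikhomirov 1961).

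Let $G$ consist of $\pm(1,\dots,1)$ and the nonzero vectors $(d(Z_i)/\|d\|_\infty)_{i\le n}$, where $d$ ranges over the nonzero differences of elements of $\Theta$. Run the recursion on all subjects with $w_j=1/J$. If some candidate has $\mathcal E_j\le1$, Theorem 1(I) gives

$$(ET^2)^{1/2}\le C(\log J+nr_n^2). \tag{A.7}$$

Let $\hat\theta$ minimize $\sum_i\{D_i-\theta'(Z_i)\}^2$ over $\theta'\in\Theta$. Choose $\theta^*\in\Theta$ with $\|\theta^*-\theta\|_\infty\le r_n$. Put $\hat d=\hat\theta-\theta^*$ and $\zeta_i=D_i-B_i-\theta(Z_i)$, and define

$$\Psi(d)=\sum_i\{d(Z_i)^2/2-2d(Z_i)\zeta_i\}.$$

Compare the sums of squares at $\hat\theta$ and $\theta^*$, and use $2|d|r_n\le d^2/2+2r_n^2$. This gives

$$\Psi(\hat d)\le2nr_n^2+2\|\hat d\|_\infty T. \tag{A.8}$$

Given the $Z_i$, the $\zeta_i$ are bounded martingale differences. For a small constant $\lambda>0$ and each fixed $d\in\Theta-\theta^*$, Hoeffding's lemma gives

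$$Ee^{-\lambda\Psi(d)}\le E\exp\Big\{-\frac\lambda4\sum_id(Z_i)^2\Big\}\le\exp(-c_1n\|d\|_2^2)$$

for some $c_1>0$. The last step uses $|d|\le2$ and $\inf f>0$. Summing over $d$ and applying Jensen's inequality yields

$$c_1nE\|\hat d\|_2^2\le\log\mathrm{card}\,\Theta+\lambda E\Psi(\hat d).$$

With (A.8), this gives

$$E\|\hat d\|_2^2\le Cr_n^2+C\,E(\|\hat d\|_\infty T/n). \tag{A.9}$$

On any interval of length $y\le1$, the function $\hat d$ is within $Cy^\gamma$ of a polynomial of degree $\lceil\gamma\rceil-1$. Equivalence of norms on such polynomials gives $\|\hat d\|_\infty\le C(y^\gamma+y^{-1/2}\|\hat d\|_2)$. Taking $y=(\|\hat d\|_2/2)^{2/(2\gamma+1)}$ when $\hat d\ne0$, we obtain

$$\|\hat d\|_\infty\le C\|\hat d\|_2^{2\gamma/(2\gamma+1)}.$$

By Young's inequality, the last term of (A.9) is at most

$$\tfrac12E\|\hat d\|_2^2+C\,E(T/n)^{(2\gamma+1)/(\gamma+1)}.$$

The exponent $(2\gamma+1)/(\gamma+1)$ lies between 1 and 2, so (A.7) gives

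$$E\|\hat d\|_2^2\le Cr_n^2+C(\log J/n)^{(2\gamma+1)/(\gamma+1)}.$$

Since $\|\theta^*-\theta\|_2\le r_n$, the upper bound follows.

**Lower bound.** A list that contains the candidate $\pi\equiv1$ includes binary regression with complete data. There the minimax integrated squared error over $\Sigma(\gamma,L)$ is at least a constant times $n^{-2\gamma/(2\gamma+1)}$ (Stone 1982). This gives the first term.

For the second term, use the construction of Appendix A.4 with

$$\varphi_1=0,\qquad \varphi_2(z)=y^\gamma\phi\{(z-1/2)/y\},\qquad y=(\log J/n)^{1/(\gamma+1)}.$$

Here $\phi\ge0$ is a fixed nonzero smooth function supported in $[-1/2,1/2]$. We scale it so that $\pm\varphi_2\in\Sigma(\gamma,L)$ and $nE\varphi_2(Z)\le(c/2)\log J$.

Now $P_0^+=P_0^-$, so by Lemma 2 the total variation distance between the two mixtures tends to zero. Their regression functions are $\varphi_2$ and $-\varphi_2$. Every estimator satisfies $\|\hat\theta-\varphi_2\|_2^2+\|\hat\theta+\varphi_2\|_2^2\ge2\|\varphi_2\|_2^2$. Its maximum risk is therefore at least

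$$\{1-o(1)\}\|\varphi_2\|_2^2\asymp y^{2\gamma+1}=(\log J/n)^{(2\gamma+1)/(\gamma+1)}.\qquad∎$$
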